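# The Price of Unknown Covariance for Mean Estimation in the Local and Hybrid Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a $d$-dimensional Gaussian mean in Mahalanobis distance when the covariance is unknown and has eigenvalues in $[1/K,1]$. In the hybrid model of differential privacy (DP), $n$ users require local $\epsilon$-DP and $m$ users trust a curator to provide $(\epsilon,\delta)$-DP. For $\epsilon\le1$ and $0<\delta\le m^{-3}$, we determine the optimal error of fully interactive protocols, up to polylogarithmic factors, outside a polylogarithmic window around the threshold $\epsilon^2(m^2+n)=d^3$. Above the threshold, the unknown covariance costs nothing. Below it, the squared error obtainable from the local users is $K$ times larger.

For $K\ge d$, the local model therefore needs about $d^3/\epsilon^2$ users for a small constant error, against $d^2/\epsilon^2$ when the covariance is known. With fewer users, a hybrid mechanism can beat both single-model benchmarks by a factor of nearly $\sqrt d$ in squared error. Any gain beyond a polylogarithmic factor then requires that about $d^{3/2}/\epsilon$ users opt in and that their data inform the local randomizers.

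## 1 Introduction

Differential privacy [Dwork et al., 2006] is usually provided in the trusted curator model (TCM) or in the local model (LM). The hybrid model of [Avent et al., 2017] combines them: a small group opts in to a curator, and everyone else randomizes their own data. For the mean of a bounded scalar with known variance, [Dubey and Korolova, 2018] showed that a weighted average of the two groups' estimates beats the better single-model benchmark by a factor of up to about 2. They suggested relaxing what the analyst is assumed to know. They also conjectured that much larger gains are possible when the opt-in data inform the local randomization.

Later work addressed parts of these questions. [Avent et al., 2020] give a heuristic weighting for unknown variance. [Beimel et al., 2020] construct selection and parity tasks that need both groups, some of which need interaction, and show that simple hypothesis testing gains little. For bounded means in Euclidean distance, even public samples improve on the benchmarks by only a constant factor in the worst case [Lowy et al., 2024]. In one dimension, an unknown Gaussian variance costs the LM only logarithmic factors [Gaboardi et al., 2019, Joseph et al., 2019].

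We remove the known-variance assumption in high dimension. The natural approach is to first learn a *preconditioner*, a linear map that makes the data nearly isotropic [Kamath et al., 2019]. Learning the covariance for this purpose costs a curator about $d^{3/2}/\epsilon$ samples [Kamath et al., 2022, Narayanan, 2023]. However, a curator can skip this step: about $d/\epsilon$ samples estimate the mean to constant Mahalanobis error, just as if the covariance were known [Brown et al., 2021]. Lower bounds for covariance estimation therefore do not transfer to the mean. In the LM, the known-covariance problem needs about $d^2/\epsilon^2$ users [Duchi and Rogers, 2019], and we know of no earlier bound with a larger exponent for unknown covariance.

We show that local users have no such shortcut, however many rounds they use and even with a curator's help. Write

$$e_C=\frac dm+\frac{d^2}{m^2\epsilon^2},\qquad e_L=\frac{d^2}{n\epsilon^2}$$

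for the squared errors of the two groups when the covariance is known. Under the assumptions in the abstract, and up to polylogarithmic factors in both columns, the optimal squared error (capped at 1) is as follows.

| Regime | Optimal squared error |
|---|---|
| $\epsilon^2(m^2+n)\gg d^3$ | $\min\{1,\ e_C,\ e_L\}$ |
| $\epsilon^2(m^2+n)\ll d^3$ | $\min\{1,\ e_C,\ Ke_L\}$ |

If the curator may not speak until the local users have finished, the same table holds with $m^2$ removed from the first column. This proves the conjecture of Dubey and Korolova for Gaussian mean estimation, even against fully interactive local protocols.

The lower bound has two main ideas. First, we use a randomly oriented covariance whose eigenvalues decrease gradually. Rotating between neighboring eigenspaces changes the distribution slowly, so a private transcript cannot tell the top eigenspace from the bottom one on average. Second, local randomizers that are sensitive to the mean in the low-variance directions must encode those directions. We extract the directions by evaluating gradients of the randomizers on a few auxiliary samples, which contradicts the first step.

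These ideas are combined with known tools: Fisher information bounds for the LM [Barnes et al., 2020] and the TCM [Cai et al., 2021], the van Trees inequality [Gill and Levit, 1995], and a log-determinant potential for martingales [Lai and Wei, 1982]. The upper bound adapts the recursive preconditioning of [Kamath et al., 2019, Biswas et al., 2020]. Preconditioning with a small auxiliary group was used for public data by [Bie et al., 2022].

Section 2 defines the problem. Section 3 proves the bounds and compares the hybrid model with the benchmarks. Appendix A contains the information inequalities, and Appendix B contains the estimation subroutines.

## 2 Models and Notation

There are $m$ opt-in users and $n$ local users. Each holds an independent record from $N(\mu,\Sigma)$ in $\mathbb R^d$, where $d\ge3$. The analyst knows only that

$$\|\mu\|\le1,\qquad K^{-1}I\preceq\Sigma\preceq I.\tag{1}$$

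The Mahalanobis norm is $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|$.

The parties are the analyst, the local users, and a curator who holds the opt-in records. A protocol has a bounded but arbitrary number of steps. At each step the public history determines a speaker, who draws a message from a distribution that depends on the history and on the speaker's data. Parties may speak many times. Private memory is covered by conditioning on a party's earlier messages. Message sets are countable, and the real numbers in our mechanisms are rounded to sufficient precision. The estimate $\hat\mu$ is a function of the transcript $\Pi$.

The transcript must be $\epsilon$-DP in each local record and $(\epsilon,\delta)$-DP in each opt-in record. **Throughout, $0<\epsilon\le1$ and $\delta\le m^{-3}$.** The lower bounds allow $\delta=0$. The upper bounds that use the curator need $\delta>0$. A protocol is *uninformed* if the curator speaks only after the last local message. The mechanism of Dubey and Korolova can be run in this way.

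Let $\mathcal E(m,n)$ be the infimum of $\alpha^2\le1$ such that some protocol achieves $\|\hat\mu-\mu\|_\Sigma\le\alpha$ with probability at least $2/3$ whenever (1) holds. Set $\mathcal E(m,n)=1$ if there is no such $\alpha$. Define $\mathcal E_{\rm un}(m,n)$ in the same way for uninformed protocols. Following Dubey and Korolova, we use two benchmarks:

1. FullLM treats all users as local and has error $\mathcal E(0,m+n)$.
2. OnlyTCM discards the local users and has error $\mathcal E(m,0)$.

The improvement factor is

$$R=\frac{\min\{\mathcal E(0,m+n),\ \mathcal E(m,0)\}}{\mathcal E(m,n)}.$$

We write $N=n\epsilon^2$ and $\Lambda=\ln(dK(m+n)/(\epsilon\delta))$, omitting $\delta$ when $m=0$. We set $e_C$ or $e_L$ to $\infty$ when the corresponding group is empty. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide factors of $C\Lambda^C$.

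## 3 Performance of Hybrid Mechanisms

We begin with the upper bounds.

**Lemma 3.1 (Error without a preconditioner).** $\mathcal E_{\rm un}(m,n)\le\tilde O(\min\{e_C,Ke_L\})$.

*Proof.* The Tukey-depth mechanism of [Brown et al., 2021] is $(\epsilon,\delta)$-DP. For every nondegenerate Gaussian and $\alpha<1$, it has Mahalanobis error at most $\alpha$ with probability $2/3$, given $\tilde O(d/\alpha^2+d/(\alpha\epsilon))$ samples. This gives the first bound. For the second, apply Lemma B.1(a) to $x/\sqrt2$, and use Markov's inequality and $\|v\|_\Sigma^2\le K\|v\|^2$. ∎

**Lemma 3.2 (Error with a preconditioner).** If $\epsilon^2(m^2+n)\ge Cd^3\Lambda^6$, then $\mathcal E(m,n)\le C\Lambda e_L$. If $N\ge Cd^3\Lambda^6$, an uninformed protocol attains this bound. If $\epsilon m\ge Cd^{3/2}\Lambda^3$, it is attained by one curator message followed by one round of local reports.

*Proof.* Let $\bar x=(x,1)$. Its second moment is

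$$M=B\begin{pmatrix}\Sigma&0\\0&1\end{pmatrix}B^\top,\qquad B=\begin{pmatrix}I&\mu\\0&1\end{pmatrix},$$

so $I/(4K)\preceq M\preceq4I$. Start with $U_0=4I$. Given $U_t\succeq M$, use a fresh batch of users to estimate the second moment of $U_t^{-1/2}\bar x$ within $1/4$ in operator norm. Call the estimate $\hat M_t$, and put

$$U_{t+1}=U_t^{1/2}(\hat M_t+I/4)U_t^{1/2}.$$

Then $M\preceq U_{t+1}\preceq M+U_t/2$. After $T=\lceil\log_2(16K)\rceil$ iterations, $U=U_T$ satisfies $M\preceq U\preceq3M$. By Lemma B.1(b,c), either half of the local users or the curator alone can carry out all iterations, with total failure probability at most $1/100$. The batches are disjoint, so privacy is preserved.

The remaining local users estimate the mean of $U^{-1/2}\bar x$. By Lemma B.1(a), their squared Euclidean error is at most $\beta^2=C\Lambda e_L$ with probability $9/10$. We may assume $3\beta^2\le1/4$, since otherwise the claim is trivial. Multiply their estimate by $U^{1/2}$ and write the result as $(\mu+e,1+e_0)$. Since $M^{-1}\preceq3U^{-1}$,

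$$\|e-e_0\mu\|_\Sigma^2+e_0^2\le3\beta^2.$$

The output $\hat\mu=(\mu+e)/(1+e_0)$ therefore satisfies $\|\hat\mu-\mu\|_\Sigma^2\le12\beta^2$. ∎

The first lower bound is a standard consequence of the inequalities in Appendix A.

**Lemma 3.3 (Known covariance).** $\mathcal E(m,n)\ge c\min\{1,e_C,e_L\}$, even if $\Sigma=I$ is known.

*Proof.* Suppose a protocol has accuracy $\alpha$. Apply Lemma A.2 with $u_i=0$, $\sigma=1$, $H=V=I$ and $\rho=2\alpha$. Together with (9), this gives $2d/3\le C\alpha d\sqrt{1+1/e_C+1/e_L}$. ∎

We now define the hard distribution for unknown covariance. Let $1\le\ell\le d/20$ and $\kappa=4^\ell$. Partition $[d]$ into blocks $I_0,\dots,I_\ell$ with sizes

$$p_j\ge d/(4\ell)\ \text{ for all }j,\qquad p_0,\,p_\ell\ge d/3.$$

For example, give each middle block $\lceil d/(4\ell)\rceil$ indices and split the rest evenly. Let $\sigma_j^2=4^{-j}/2$ and $\sigma=\sigma_\ell$. Let $D$ be the diagonal matrix with entries $\sigma_j$ on $I_j$.

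Draw a Haar-random orthogonal matrix $W$, and let $W_j$ consist of its rows in $I_j$. Independently, draw $\mu$ from the prior of Lemma A.2, so that $\|\mu\|\le\sigma$. Each record is

$$x=\mu+u+\sigma\zeta,\qquad u=W^\top D\xi,\tag{2}$$

where $\xi$ and $\zeta$ are independent standard Gaussian vectors. The covariance $\Sigma=W^\top(D^2+\sigma^2I)W$ satisfies (1) if $\kappa\le K$. The rows of $W_\ell$ are eigenvectors with eigenvalue $1/\kappa$, so

$$\|W_\ell v\|\le\|v\|_\Sigma/\sqrt\kappa.\tag{3}$$

For the analysis only, we also draw $2q$ further independent copies of $u$, using the same $W$. Denote them by $\mathcal U=(u_r,u'_r)_{r\le q}$. For a matrix $H$, let

$$\tau_j(H)=\operatorname{tr}(W_jHW_j^\top)/p_j$$

be its average value on the $j$-th eigenspace.

**Lemma 3.4 (The transcript cannot separate the eigenspaces).** Let $H$ be any function of $(\Pi,\mathcal U)$ with $0\preceq H\preceq I$. Then

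$$\mathbb E[\tau_0(H)-\tau_\ell(H)]\le C\ell^2\sqrt{\frac{\epsilon^2(m^2+n)+(q+1)d^2}{d^3}}.$$

*Proof.* Put $M=WHW^\top$, and fix $a\in I_{j+1}$ and $b\in I_j$. Rotate the rows $w_a,w_b$ of $W$ to

$$w_a\cos t+w_b\sin t,\qquad w_b\cos t-w_a\sin t.$$

With $H$ fixed, the derivative of $M_{ab}$ at $t=0$ is $M_{bb}-M_{aa}$. With $u$ fixed, the derivative of its log-density is

$$-\langle w_a,u\rangle\langle w_b,u\rangle(\sigma_{j+1}^{-2}-\sigma_j^{-2})=-\tfrac32\,\xi_a\xi_b.$$

Given all $m+n+2q$ vectors $u$, the law of $H$ does not depend on $W$. The rotation preserves Haar measure, so the derivative of $\mathbb E[M_{ab}\mid W]$ along it has mean zero. Hence

$$\mathbb E[M_{bb}-M_{aa}]=\tfrac32\,\mathbb E[M_{ab}Z_{ab}],\tag{4}$$

where $Z_{ab}$ is the sum of $\xi_a\xi_b$ over all $m+n+2q$ vectors.

In (4) we may replace $Z$ by $\bar Z=\mathbb E[Z\mid W,\mu,\Pi,\mathcal U]$. Consider the vector $(\xi_a\xi_b)$ indexed by all pairs from consecutive blocks. It has mean zero, identity covariance and dimension at most $d^2$. The fourth moment of its norm is at most $\mathbb E\|\xi\|^8\le105d^4$. Lemma A.1 bounds the contributions of the two user groups to $\bar Z$, and the contribution of $\mathcal U$ has second moment at most $2qd^2$. Thus

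$$\mathbb E\|\bar Z\|^2\le C\big(\epsilon^2(m^2+n)+(q+1)d^2\big).$$

Average (4) over $I_{j+1}\times I_j$ and sum over $j$. The left side telescopes to $\mathbb E[\tau_0-\tau_\ell]$. Since $\|M\|_F^2\le d$, Cauchy–Schwarz bounds the right side by $\frac32(4\ell/d)^2\sqrt{d\,\mathbb E\|\bar Z\|^2}$. ∎

The local users' information about $\mu$ is measured by their score

$$S_L=\mathbb E\Big[\sum_{i\text{ local}}\zeta_i/\sigma\ \Big|\ W,\mu,\Pi\Big].$$

The general bound on its second moment is $O(\kappa N)$, which randomizers tailored to $W$ could attain. We next construct a matrix that suppresses the directions in which the score is large. The construction does not use $W$ or $\mu$, so Lemma 3.4 applies to it.

**Lemma 3.5 (Local randomizers reveal their sensitive directions).** Let $n\ge1$ and $q=\kappa$. There is a matrix $0\preceq H\preceq I$, depending only on $\mathcal U$ and the transcript up to the last local message, such that

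$$\mathbb E\,\tau_0(H)\ge\tfrac{19}{20},\qquad\mathbb E\|HS_L\|^2\le CN\ln(2\kappa).$$

*Proof.* Fix $W$ and $\mu$. All bounds below hold uniformly in them.

*Step 1: the randomizers have total size $O(N)$.* Consider a step $t$ at which a local user speaks. Let $\varphi(x)$ be the product of the probabilities of that user's earlier messages on input $x$, divided by the same product on input $0$. Let $k_t(y\mid x)$ be the distribution of the next message, and put $\nu_t(y)=k_t(y\mid0)$. For each possible message $y$, define

$$\varphi^y(x)=\varphi(x)\frac{k_t(y\mid x)}{\nu_t(y)},\qquad\Gamma_t^y(x,x')=\varphi^y(x)\varphi(x')-\varphi(x)\varphi^y(x').$$

These functions are determined by the history before step $t$. By (8), $\varphi$ and $\varphi^y$ take values in $[e^{-\epsilon},e^\epsilon]$. Let $\|\Gamma\|^2$ denote the mean of $\Gamma(x,x')^2$ for independent $x,x'\sim N(0,\Sigma)$. We claim that

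$$\mathbb E\sum_t\sum_y\nu_t(y)\|\Gamma_t^y\|^2\le CN.\tag{5}$$

Fix a user $i$ and a point $x$, and run the protocol with the record of user $i$ replaced by $0$. In this execution, the successive values of that user's $\varphi(x)$ form a martingale starting at 1. Hence

$$\mathbb E\sum_{t:\,i\text{ speaks}}\ \sum_y\nu_t(y)\big(\varphi^y(x)-\varphi(x)\big)^2\le(e^\epsilon-1)^2.$$

By privacy, the expectation in the true execution is at most $e^\epsilon$ times as large. With $\Delta=\varphi^y-\varphi$ we have $\Gamma_t^y(x,x')=\Delta(x)\varphi(x')-\varphi(x)\Delta(x')$, so $\|\Gamma_t^y\|^2\le4e^2\,\mathbb E_x\Delta(x)^2$. Integrating over $x$ and summing over users proves (5).

*Step 2: estimate their gradients from $\mathcal U$.* Fix $\Gamma=\Gamma_t^y$. We use half of the noise in (2) to smooth it. With $b\sim N(0,\sigma^2I/2)$ and $v=(v_1,v_2)\in\mathbb R^{2d}$, define

$$h(u,u',v)=\nabla_{v_1}\mathbb E_b\,\Gamma(u+v_1+b,\ u'+v_2)=\frac2{\sigma^2}\,\mathbb E_b\big[b\,\Gamma(u+v_1+b,\ u'+v_2)\big].$$

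Its population and empirical averages are

$$\bar h(v)=\mathbb E_{u,u'}h(u,u',v),\qquad\hat h(v)=\frac1q\sum_{r\le q}h(u_r,u_r',v).$$

Let $Q_\mu=N(\mu,\sigma^2I/2)\otimes N(\mu,\sigma^2I)$, and write $\mathbb E_v$ for expectation under $Q_0$. Under $Q_0$, the two arguments of $\Gamma$ above are independent draws from $N(0,\Sigma)$.

Bessel's inequality gives $\|h\|^2\le(2/\sigma^2)\mathbb E_b\Gamma^2=4\kappa\,\mathbb E_b\Gamma^2$. Since $\mathcal U$ is independent of the transcript and $q=\kappa$,

$$\mathbb E_{\mathcal U}\mathbb E_v\|\hat h\|^2\le4\kappa\|\Gamma\|^2,\qquad\mathbb E_{\mathcal U}\mathbb E_v\|\hat h-\bar h\|^2\le4\|\Gamma\|^2.$$

Gaussian integration by parts in $\xi$ gives

$$DW\bar h(v)=\mathbb E\big[\xi\,\Gamma(W^\top D\xi+v_1+b,\ u'+v_2)\big].$$

Applying Bessel's inequality again, with $\sigma_0^2=1/2$, we get $\mathbb E_v\|W_0\bar h\|^2\le2\|\Gamma\|^2$.

Now define

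$$J_t=\sum_y\nu_t(y)\,\mathbb E_v[\hat h\hat h^\top],\qquad F_t=\sum_y\nu_t(y)\,\mathbb E_v[(\hat h-\bar h)(\hat h-\bar h)^\top],$$

with $J_t=F_t=0$ when the speaker is not a local user. The matrix $J_t$ depends only on $\mathcal U$ and the history before step $t$. For $J=\sum_tJ_t$, the preceding bounds and (5) give

$$\mathbb E\operatorname{tr}(W_0JW_0^\top)\le C_1N,\qquad\mathbb E\sum_t\operatorname{tr}F_t\le CN,\qquad\mathbb E\operatorname{tr}J\le C\kappa N\tag{6}$$

for an absolute constant $C_1$. Put

$$\lambda=60C_1N/d,\qquad H=(I+J/\lambda)^{-1}.$$

Since $I-H\preceq J/\lambda$ and $p_0\ge d/3$, we obtain $\mathbb E[1-\tau_0(H)]\le1/20$.

*Step 3: $J$ controls the score.* Let $S_t$ be the conditional expectation of $\sum_{i\text{ local}}\zeta_i/\sigma$ given the first $t$ messages. This is a martingale that starts at $0$ and ends at $S_L$. By the product form in Appendix A, each local user contributes $\mathbb E[\varphi(x)\zeta/\sigma]/\mathbb E\varphi(x)$, with $x$ as in (2). Only the speaker's contribution changes at each step.

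Write $\Psi=\mathbb E\varphi(x)$ and $\Psi^y=\mathbb E\varphi^y(x)$. Message $y$ has conditional probability $\nu_t(y)\Psi^y/\Psi$, and it changes the martingale by

$$\frac{g^y}{\Psi\Psi^y},\qquad\text{where }g^y=\mathbb E[\Gamma_t^y(x,x')\zeta/\sigma]=\mathbb E_{v\sim Q_\mu}\bar h(v).$$

Here $x'$ is an independent copy of $x$. The last equality holds because both sides are the gradient of $z\mapsto\mathbb E\,\Gamma_t^y(x+z,x')$ at $0$.

We have $\mathbb E_v(dQ_\mu/dQ_0)^2=\exp(3\|\mu\|^2/\sigma^2)\le e^3$. Cauchy–Schwarz in each direction therefore gives $g^y(g^y)^\top\preceq e^3\,\mathbb E_v[\bar h\bar h^\top]$. Since $\Psi,\Psi^y\in[1/e,e]$,

$$\mathbb E\big[(S_t-S_{t-1})(S_t-S_{t-1})^\top\mid\text{history},\,\mathcal U\big]\preceq C(J_t+F_t).$$

The matrices $A_t=\lambda I+\sum_{r\le t}J_r$ are increasing, and $A_t$ is known before step $t$ given $\mathcal U$. Expanding the square, the cross term vanishes, so

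$$\mathbb E[S_t^\top A_t^{-1}S_t]\le\mathbb E[S_{t-1}^\top A_{t-1}^{-1}S_{t-1}]+C\,\mathbb E\operatorname{tr}(A_t^{-1}J_t)+\frac C\lambda\,\mathbb E\operatorname{tr}F_t.$$

By concavity of $\ln\det$,

$$\sum_t\operatorname{tr}(A_t^{-1}J_t)\le\ln\det(I+J/\lambda)\le d\ln\Big(1+\frac{\operatorname{tr}J}{d\lambda}\Big).$$

Sum over $t$, multiply by $\lambda$, and apply Jensen's inequality and (6). This gives $\mathbb E[S_L^\top HS_L]\le CN\ln(2\kappa)$. The claim follows because $H^2\preceq H$. ∎

**Lemma 3.6 (Unknown covariance).** There is an absolute constant $c_0>0$ such that, if $\epsilon^2(m^2+n)\le c_0d^3/\ln^5d$, then

$$\mathcal E(m,n)\ge c\min\Big\{1,\ e_C,\ \frac{Ke_L}{\ln(2K)}\Big\}.\tag{7}$$

The same bound holds for $\mathcal E_{\rm un}(m,n)$, for every $m$, if $N\le c_0d^3/\ln^5d$.

*Proof.* If $n=0$ or $K<4$, the claim follows from Lemma 3.3. The same is true if $d$ is below an absolute constant, since the hypothesis then gives $e_L\ge c$. Otherwise, take the largest $\ell\ge1$ with

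$$\kappa=4^\ell\le\min\{K,\ c_0d/\ln^4d\}.$$

Then $\ell\le\ln d$. Let $q=\kappa$, and take $H$ from Lemma 3.5.

Lemma 3.4 gives $\mathbb E[\tau_0(H)-\tau_\ell(H)]\le C\sqrt{c_0}$, which is at most $1/20$ for small $c_0$. For an uninformed protocol, $H$ does not depend on the curator's messages. In that case we apply Lemma 3.4, with $m=0$, to the protocol stopped before the curator speaks. In both cases $\mathbb E\,\tau_\ell(H)\ge9/10$.

Suppose the protocol has accuracy $\alpha$. Apply Lemma A.2 with $V=W_\ell$ and $\rho=2\alpha/\sqrt\kappa$. By (3), the event in that lemma has probability at least $2/3$. Since $\tau_\ell\le1$, its left side is at least $p_\ell(2/3-1/10)\ge d/6$. On the right side, use Lemma 3.5 for $S_L$ and (9) for the other two scores:

$$\frac d6\le\frac{C\alpha}{\sqrt\kappa}\sqrt{\kappa d^2+\frac{\kappa d^2}{e_C}+N\ln(2\kappa)}.$$

Thus $\alpha^2\ge c\min\{1,e_C,\kappa e_L/\ln(2\kappa)\}$. If $\kappa\ge K/4$, this is (7). Otherwise $\kappa\ge c_0d/(4\ln^4d)$, and the hypothesis on $N$ gives $\kappa e_L/\ln(2\kappa)\ge c$, so (7) again follows. ∎

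Lemmas 3.1, 3.2, 3.3 and 3.6 together prove the main result.

**Theorem 3.7 (Optimal error).** Let $\epsilon\le1$ and $0<\delta\le m^{-3}$. For Gaussians satisfying (1),

$$\mathcal E(m,n)=\begin{cases}\tilde\Theta(\min\{1,e_C,e_L\})&\text{if }\epsilon^2(m^2+n)\ge Cd^3\Lambda^6,\\[2pt]\tilde\Theta(\min\{1,e_C,Ke_L\})&\text{if }\epsilon^2(m^2+n)\le c_0d^3/\ln^5d.\end{cases}$$

The same holds for $\mathcal E_{\rm un}(m,n)$ with $\epsilon^2n$ in place of $\epsilon^2(m^2+n)$.

When $K\ge d$ and $N\le c_0d^3/\ln^5d$, the last term in (7) is at least a constant. In the second regime, the local users then cannot improve the order of the error at all. Taking $m=0$ gives the following.

**Corollary 3.8 (The local model).** There is an absolute constant $\alpha_0>0$ such that, for $K\ge d$, $\epsilon\le1$ and $\alpha\le\alpha_0$, every fully interactive $\epsilon$-locally private protocol with accuracy $\alpha$ needs

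$$n\ge c\left(\frac{d^3}{\epsilon^2\ln^5d}+\frac{d^2}{\alpha^2\epsilon^2}\right)$$

users. This many suffice, up to factors polylogarithmic in $d$, $K$, $1/\alpha$ and $1/\epsilon$.

The hybrid model was proposed for populations that are too small for the LM. For such populations, the critical number of opt-in users is about $d^{3/2}/\epsilon$.

**Corollary 3.9 (Hybrid vs. benchmarks).** In the setting of Theorem 3.7, let $K\ge d$ and $\epsilon^2(m+n)\le c_0d^3/(2\ln^5d)$.

1. If $\epsilon^2m^2\le c_0d^3/(2\ln^5d)$, then $R=\tilde O(1)$.
2. If $\epsilon m\ge Cd^{3/2}\Lambda^3$, then $R=\tilde\Theta(\max\{1,e_C/e_L\})$.
3. For every $m$, the improvement factor of uninformed protocols is $\tilde O(1)$.

*Proof.* Lemma 3.6 gives $\mathcal E(0,m+n)\ge c$. By Lemmas 3.1 and 3.3, the better benchmark therefore has error $\tilde\Theta(\min\{1,e_C\})$. Compare this with Theorem 3.7, noting that $e_C\le1$ in the second case. ∎

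For example, let $\epsilon=1$, $K=d$ and $\delta=m^{-3}$. Take $m$ as small, and $n$ as large, as the second case allows. Up to powers of $\ln d$, FullLM has squared error $1$, while OnlyTCM and the best uninformed protocol have squared error $d^{-1/2}$. One message from the curator to the local users lowers it to $d^{-1}$.

## 4 Conclusions and Future Directions

A curator can estimate a Gaussian mean without learning the covariance, but local users cannot avoid that cost. When $K\ge d$, their reports become useful only once one of the two groups is large enough to learn a preconditioner. The curator can do so with roughly the square root of the number of local users that would be needed. This is the source of the polynomial gain in Corollary 3.9.

Our results leave open the polylogarithmic window between the two thresholds. The lower bounds assume pure DP for the local users. They also apply to a curator with $\delta=0$, but we do not claim that they are tight in that case. It would be interesting to know whether the method of Lemma 3.5 gives similar bounds for regression with ill-conditioned covariates, or under communication constraints.

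## References

B. Avent, Y. Dubey, and A. Korolova. The power of the hybrid model for mean estimation. *Proceedings on Privacy Enhancing Technologies*, 2020.

B. Avent, A. Korolova, D. Zeber, T. Hovden, and B. Livshits. BLENDER: Enabling local search with a hybrid differential privacy model. *USENIX Security*, 2017.

L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE Journal on Selected Areas in Information Theory*, 2020.

A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. *ITC*, 2020.

A. Bie, G. Kamath, and V. Singhal. Private estimation with public data. *NeurIPS*, 2022.

S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.

G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*, 2021.

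T. T. Cai, Y.Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.

Y. Dubey and A. Korolova. The power of the hybrid model for mean estimation. *NeurIPS Workshop on Privacy Preserving Machine Learning*, 2018.

J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

M. Gaboardi, R. Rogers, and O. Sheffet. Locally private mean estimation: Z-test and tight confidence intervals. *AISTATS*, 2019.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu. Locally private Gaussian estimation. *NeurIPS*, 2019.

G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

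G. Kamath, A. Mouzakis, and V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. *NeurIPS*, 2022.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

A. Lowy, Z. Li, T. Huang, and M. Razaviyayn. Optimal differentially private model training with public data. *ICML*, 2024.

S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv preprint, 2023.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Preliminaries

Given all records, the probability of a transcript prefix is a product with one factor for each party. Each factor depends only on the prefix and on that party's data. Let $L_i(x)$ be the factor of local user $i$ at a prefix of positive probability. Privacy implies

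$$e^{-\epsilon}\le L_i(x)/L_i(x')\le e^\epsilon\qquad\text{for all }x,x'.\tag{8}$$

For a fixed data distribution, the parties' data therefore remain independent given the prefix. The conditional law of $x_i$ has density $L_i/\mathbb EL_i$ relative to its original law.

We also use Bessel's inequality: if $\mathbb E[aa^\top]\preceq I$, then $\|\mathbb E[af]\|^2\le\mathbb Ef^2$ for every scalar random variable $f$.

The next lemma adapts the arguments of [Barnes et al., 2020] and [Cai et al., 2021].

**Lemma A.1 (Information in a private transcript).** Let the pairs $(x_i,a_i)$ be i.i.d., with the protocol run on the $x_i$. Suppose $\mathbb Ea_i=0$, $\mathbb E[a_ia_i^\top]\preceq I$ and $\mathbb E\|a_i\|^4\le105d^4$. Then

$$\mathbb E\Big\|\sum_{i\text{ local}}\mathbb E[a_i\mid\Pi]\Big\|^2\le3n\epsilon^2,\qquad\mathbb E\Big\|\sum_{i\text{ opt-in}}\mathbb E[a_i\mid\Pi]\Big\|^2\le4m^2\epsilon^2+Cd^2.$$

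*Proof.* For a local user, apply Bessel's inequality with $f=L_i/\mathbb EL_i-1$. This gives $\|\mathbb E[a_i\mid\Pi]\|^2\le(e^\epsilon-1)^2\le3\epsilon^2$. By conditional independence, each cross term has expectation $\mathbb E\langle a_i,a_j\rangle=0$. This proves the first bound.

Let $S(\Pi)$ be the second sum. Then

$$F:=\mathbb E\|S\|^2=\sum_{i\text{ opt-in}}\mathbb E\langle S(\Pi),a_i\rangle.$$

Fix $i$, and let $\Pi'$ be the transcript obtained when $x_i$ is replaced by an independent copy. Put $X=\langle S(\Pi),a_i\rangle$ and $X'=\langle S(\Pi'),a_i\rangle$. Their laws are $(\epsilon,\delta)$-indistinguishable. By independence, $\mathbb EX'=0$ and $\mathbb E|X'|\le\sqrt F$.

Jensen's inequality gives $\mathbb E\|S\|^4\le3m^2\mathbb E\|a_i\|^4$, so $\mathbb EX^2$ and $\mathbb EX'^2$ are at most $Cmd^4$. Integrate the privacy inequality for both tails over $[0,T]$, and use Chebyshev's inequality beyond $T$:

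$$\mathbb EX\le\frac{e^\epsilon-e^{-\epsilon}}2\,\mathbb E|X'|+2\delta T+\frac{Cmd^4}T.$$

Optimizing $T$ and summing over $i$ gives $F\le2m\epsilon\sqrt F+C\sqrt\delta\,m^{3/2}d^2$. The second bound follows because $\delta\le m^{-3}$. ∎

We use a form of the van Trees inequality in which the directions may depend on the transcript.

**Lemma A.2 (Van Trees inequality).** Let $\mu$ have independent coordinates with density $s^{-1}\cos^2(\pi t/(2s))$ on $[-s,s]$, where $s=\sigma/\sqrt d$. Let the records be $x_i=\mu+u_i+\sigma\zeta_i$, with $u_i$ as in (2) or with $u_i=0$. Let $S_0$ be the gradient of the log-density of $\mu$. Let $S_L$ and $S_C$ be the sums of $\mathbb E[\zeta_i/\sigma\mid W,\mu,\Pi]$ over the local and the opt-in users, respectively.

Suppose $0\preceq H\preceq I$ is a function of $(\Pi,\mathcal U)$, and $V$ is a function of $W$ with orthonormal rows. Then, for every $\rho>0$,

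$$\mathbb E\big[\operatorname{tr}(VHV^\top)\,\mathbf 1\{\|V(\hat\mu-\mu)\|<\rho\}\big]\le\rho\,\mathbb E\|H(S_0+S_L+S_C)\|.$$

Moreover,

$$\mathbb E\|S_0\|^2=\frac{\pi^2d^2}{\sigma^2},\qquad\mathbb E\|S_L\|^2\le\frac{3d^2}{\sigma^2e_L},\qquad\mathbb E\|S_C\|^2\le\frac{Cd^2}{\sigma^2}\Big(1+\frac1{e_C}\Big).\tag{9}$$

*Proof.* Let $P_\rho$ be the projection onto the Euclidean ball of radius $\rho$, and put

$$f(\mu)=HV^\top P_\rho\big(V(\hat\mu-\mu)\big).$$

This function is bounded and Lipschitz in $\mu$. The Jacobian of $P_\rho$ is positive semidefinite almost everywhere and equals $I$ inside the ball. Hence $-\operatorname{div}f$ is at least the integrand on the left side of the claimed inequality.

In the joint density of the parameters, the vectors $u_i$, the records, $\mathcal U$ and $\Pi$, the score for $\mu$ is $S_0+\sum_i\zeta_i/\sigma$. The prior vanishes on its boundary, so integration by parts gives

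$$-\mathbb E\operatorname{div}f=\mathbb E\Big\langle f,\ S_0+\sum_i\zeta_i/\sigma\Big\rangle=\mathbb E\langle f,\ S_0+S_L+S_C\rangle.$$

Since $\|P_\rho(\cdot)\|\le\rho$, the inequality follows.

Each coordinate of the prior has Fisher information $\pi^2/s^2$, which gives the first part of (9). The other two parts follow from Lemma A.1 with $a_i=\zeta_i$, the trivial bound $\mathbb E\|S_C\|^2\le md/\sigma^2$, and $\min\{md,m^2\epsilon^2\}\le2d^2/e_C$. ∎

## B Estimation Subroutines

**Lemma B.1 (Moments of a bounded Gaussian).** Suppose $k\le m+n$ users hold independent copies of a possibly degenerate Gaussian vector $z\in\mathbb R^r$, where $r\le d+1$ and $\mathbb E[zz^\top]\preceq I$.

(a) One round of $\epsilon$-locally private reports estimates $\mathbb Ez$ with mean squared error at most $Cd^2\Lambda/(k\epsilon^2)$.

(b) If $k\epsilon^2\ge Cd^3\Lambda^3$, one such round gives a symmetric estimate of $\mathbb E[zz^\top]$ with operator-norm error at most $1/4$, except with probability $e^{-10\Lambda}$.

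(c) If $k\epsilon\ge Cd^{3/2}\Lambda^2$, an $(\epsilon,\delta)$-DP curator achieves the guarantee in (b).

*Proof.* Randomized response releases a scalar clipped to $[-b,b]$ with $\epsilon$-DP. Its output has magnitude $b(e^\epsilon+1)/(e^\epsilon-1)\le3b/\epsilon$ and is unbiased for the clipped value. Take $b=C\sqrt{d\Lambda}$, and give each user independent public vectors $a,a'$ that are uniform on $\{\pm1\}^r$. Given $a$, the variable $\langle a,z\rangle$ is Gaussian with second moment at most $r$. For large $C$, the clipping in (a) and (b) therefore causes a bias of norm at most $e^{-10\Lambda}$.

For (a), each user reports $\langle a,z\rangle$, clipped at $b$. The analyst multiplies each report by $a$ and averages. Since $\mathbb E[\langle a,z\rangle a]=\mathbb Ez$, the mean squared error is at most $9b^2r/(k\epsilon^2)$ plus the squared bias.

For (b), each user reports $\langle a,z\rangle\langle a',z\rangle$, clipped at $b^2$. The analyst multiplies each report by $aa'^\top$, averages and symmetrizes. Apart from the clipping bias, each term has mean $\mathbb E[zz^\top]$. With $B=3b^2/\epsilon$, each term has norm at most $Br$, and both of its second-moment matrices are at most $B^2rI$. The matrix Bernstein inequality [Tropp, 2012] bounds the deviation by $C(B\sqrt{r\Lambda/k}+Br\Lambda/k)$ with the stated probability. Under the hypothesis this is at most $1/8$.

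For (c), the curator clips each $z$ to norm $b$ and averages the matrices $zz^\top$. This average has Frobenius sensitivity at most $2b^2/k$. The curator adds Gaussian noise with standard deviation $Cb^2\sqrt\Lambda/(k\epsilon)$ to each entry, which ensures $(\epsilon,\delta)$-DP, and symmetrizes. With the stated probability, no vector is clipped, the sampling error is at most $C\sqrt{d\Lambda/k}$, and the noise has operator norm at most $Cd^{3/2}\Lambda^2/(k\epsilon)$. Under the hypothesis each of these two errors is at most $1/8$. ∎
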